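# Spurious Maxima of the Penalized Likelihood for Normal Mixtures

Claude

*Autonomous unpublished manuscript*

Running headline: Spurious maxima under penalization

ABSTRACT. A suitable penalty $g(\sigma)$ on the standard deviations makes the global maximizer of a univariate normal mixture likelihood consistent. Algorithms, however, return local maximizers. We ask which penalties keep all of these away from zero variance. For a correctly specified two-component mixture and a fixed penalty satisfying mild regularity conditions, there is a sharp threshold at $g(\sigma)=\exp(-\frac38\log^2\sigma)$. Let $\sigma g'(\sigma)/g(\sigma)$, divided by $\log(1/\sigma)$, tend to $c$ at the origin. If $c>3/4$, then with probability tending to one the variances at all stationary points exceed a fixed positive constant. If $c<3/4$, a sample of size $n$ produces at least $n^{1-4c/3-o(1)}$ local maxima with a vanishing variance. This count holds for any number $p\ge2$ of fitted components not exceeding the true number. For every $p$, a large enough $c$ bounds the roughness of all stationary densities on compact intervals. For two components with bounded means and an inverted gamma penalty of vanishing weight, the critical weight is $n^{-2/3}$, up to a logarithmic factor.

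Key words: likelihood equations, mixtures of normal distributions, penalized maximum likelihood, spurious maximizers.

## 1 Introduction

The likelihood of the normal mixture

$$h(x;\gamma)=\sum_{j=1}^p\pi_jf(x;\mu_j,\sigma_j),$$

where $f(\cdot;\mu,\sigma)$ is the normal density with mean $\mu$ and standard deviation $\sigma$, has two defects, both described by Day (1969). It is unbounded, and it has spurious local maxima at which a narrow component fits a few neighboring observations.

Ciuperca, Ridolfi and Idier (2003) treat the first defect by maximizing

$$L_n(\gamma)=\sum_{i=1}^n\log h(X_i;\gamma)+\sum_{j=1}^p\log g(\sigma_j),\tag{1}$$

where $g$ is fixed and vanishes at zero faster than every power. Their argument is organized around a constant $\eta>0$, independent of $n$, below which the estimated standard deviations do not fall. Their theory concerns the global maximizer. Their simulations report the smallest variance reached by the EM algorithm, which is a local method. This suggests the question studied here: **for which penalties does a single $\eta$ serve for every local maximum?**

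Later theory has also concentrated on the global maximizer. Chen, Tan and Zhang (2008) and Tanaka (2009) give new consistency proofs and allow the penalty to depend on $n$. The latter also points out a gap in the original argument. Chen and Tan (2009) cover the multivariate case, and Chen (2017) gives a survey.

On the second defect, Seo and Kim (2012) and García-Escudero *et al.* (2015) propose procedures for discarding spurious solutions. The closest result known to us is that of Améndola, Drton and Sturmfels (2016), who construct a particular sample of size $n$ whose unpenalized likelihood has at least $n/2$ nontrivial critical points. Reeds (1985) counts the false maxima for random samples in the Cauchy location model. We know of no corresponding count for normal mixtures, and of no theorem showing that a penalty removes their spurious maxima.

We show that the answer depends on the index $c$ defined in Section 2, which equals $c$ for the log-normal penalty $\exp(-\frac c2\log^2\sigma)$. When $c<3/4$ and the model is not overfitted, polynomially many spurious maxima survive (Theorem 4.1). When $c>3/4$ and both the true and the fitted mixture have two components, one $\eta$ serves for all stationary points (Theorem 4.3). For any number of components and large $c$, Theorem 4.2 bounds the local roughness of all stationary densities. Under a transversality condition, it also provides $\eta$ for components with bounded means. Section 5 treats vanishing penalties.

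The constant is not determined by tight clusters of observations. The fluctuation most likely to overcome the penalty is a faint bump spread over a large multiple of $\log n$ points, and its cost per unit of penalty is $2\|\phi'\|^2/\|\phi''\|^2=4/3$. Here $\phi$ is the standard normal density and $\|\cdot\|$ is the $L^2(\mathbb R)$ norm.

## 2 Penalized Likelihood

The observations are independent with density $h_0$, a mixture of exactly $p_0$ distinct normal densities. The parameter $\gamma$ ranges over all positive weights summing to one, all real means and all positive standard deviations. The penalty $g$ is positive and continuously differentiable. Put

$$\kappa(\sigma)=\sigma g'(\sigma)/g(\sigma).$$

We assume that

1) $\kappa$ is nonincreasing;

2) $\kappa(\sigma)\ge-B\sigma^2$ for some $B>0$ and all $\sigma$;

3) the *index* $c=\lim_{\sigma\to0}\kappa(\sigma)/\log(1/\sigma)$ exists in $[0,\infty]$.

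Write $h=h(\cdot;\gamma)$, $f_j=f(\cdot;\mu_j,\sigma_j)$, $\tau_j=\pi_jf_j/h$ and $z_j=(x-\mu_j)/\sigma_j$. A *root* is a stationary point of (1), that is, a solution of

$$\sum_i\tau_j=n\pi_j,\qquad\sum_i\tau_jz_j=0,\qquad\sum_i\tau_j(1-z_j^2)=\kappa(\sigma_j),\qquad j=1,\dots,p,\tag{2}$$

where the summands are evaluated at $X_i$. Local maxima and fixed points of the penalized EM algorithm are roots.

The *population equations* are obtained from (2) by dividing by $n$, replacing averages by expectations and setting $\kappa=0$. One of our statements uses the following transversality condition.

(T) If a mixture $h^*$ of fewer than $p$ normal densities solves its population equations, then $h_0-h^*$ has only simple real zeros.

We write $PF=\int Fh_0$ and $Z_n(F)=\sum_iF(X_i)-nPF$. The number of observations in a set $I$ is $K(I)$. "With high probability" (w.h.p.) means with probability tending to one, and $C$ denotes a constant that may change from line to line. We always work on the event, which holds w.h.p., that $\max_i|X_i|\le\log n$ and that the first two sample moments are within $n^{-1/3}$ of their expectations. We also use the bound $|(\log h_0)'(x)|\le C(1+|x|)$.

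## 3 Preliminary Results

Call a family of functions *elementary* if it has finitely many real parameters and is definable by a first-order formula in polynomials, exponentials and inequalities. The first lemma is standard, and we apply it to finitely many such families.

**Lemma 3.1** *For each elementary family there is a constant $C$, depending only on the family, such that w.h.p. all its bounded members satisfy*

$$|Z_n(F)|\le C\left(\sqrt{nPF^2\log n}+\|F\|_\infty\log n\right).$$

**Proof.** The functions $F/\|F\|_\infty$ form a VC-subgraph class (Wilkie, 1996; Laskowski, 1992). Consider its members with second moment at most $v$, where $1/n\le v\le1$. The moment bound and Talagrand's inequality for such classes (Giné and Guillou, 2002, Theorem 2.1) give $\sup|Z_n|\le C(\sqrt{nv\log n}+\log n)$ with probability at least $1-1/n$. A union bound over dyadic $v$ completes the proof. ◊

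The next inequality produces the sharp constant. For $a>0$ let

$$t_a(w)=\frac{ae^{-w^2/2}}{1+ae^{-w^2/2}},\qquad\psi_a(w)=t_a(w)(1-w^2).$$

Put $\Psi_a=\psi_a$ for $a<17$. Let $\Psi_{17}$ equal $1-w^2$ for $|w|\le1$ and $\psi_{17}$ elsewhere. Then $\psi_a\le\Psi_{\min(a,17)}$ for all $a$.

**Lemma 3.2** *For $0<a\le17$ we have $\int(e^{4\Psi_a/3}-1)\,dw\le0$. Consequently, for each $\theta\in(0,4/3)$ there is $\delta_\theta>0$ such that*

$$\int(e^{\theta\Psi_a}-1)\,dw\le-\delta_\theta a^2,\qquad0<a\le17.$$

**Proof.** Let $a<17$, and write $t=t_a(w)$, $v=w^2$, $\xi=\frac23tv$. The function $H(a)=\int_0^\infty(e^{4\psi_a/3}-1)\,dw$ vanishes at $0+$, and

$$aH'(a)=\tfrac43\int_0^\infty(1-v)\,t(1-t)\,e^{4\psi_a/3}\,dw.$$

The function $V(w)=wt(1-t)\exp(\frac43\psi_a+\xi)$ vanishes at $0$ and at infinity. It therefore suffices to show that $V'$ dominates the integrand. Since $t'=-wt(1-t)$,

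$$wV'/V=1-v+\xi\{v-1-t(v-2)\},$$

and the required inequality becomes

$$(v-1)(e^{-\xi}-1+\xi)\ge\xi t(v-2).\tag{3}$$

We use $\xi^2/(2+\xi)\le e^{-\xi}-1+\xi\le\xi^2/2$. For $v\le1$, (3) follows from $(1-v)v/3\le2-v$. For $1\le v\le2$ it follows from the signs of the two sides. For $v>2$ it suffices that $v(v-1)\ge(v-2)(3+tv)$, or equivalently

$$v^2-4v+6\ge2ae^{-v/2}(v-3).$$

This is clear for $v\le3$. For $v=3+d$ with $d>0$ we have $ae^{-v/2}\le4/(1+d/2)$, and the inequality follows from $d^3+4d^2-9d+6>0$.

For $a=17$, the positive part of the integral over the half-line is

$$\int_0^1\left(e^{4(1-w^2)/3}-1\right)dw=\sum_{k\ge1}\frac{(8/3)^k}{(2k+1)!!}<1.62.$$

On $(1,\infty)$ the function $1-e^{4\psi_{17}/3}$ is log-concave, because $|\psi_{17}|$ is log-concave and $x\mapsto\log(1-e^{-e^x})$ is increasing and concave. Its values at $w=1.5,\ 2,\ 2.5,\ 3,\ 3.5,\ 4$ exceed $0.75,\ 0.93,\ 0.94,\ 0.81,\ 0.41,\ 0.10$. The average of a log-concave function over an interval is at least the geometric mean of its end values. Hence the negative part exceeds $1.7$ in absolute value.

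Finally, $e^{\theta x}-1\le\frac{3\theta}4(e^{4x/3}-1)-\delta x^2$ on a bounded set, for some $\delta>0$, and $a^{-2}\int\Psi_a^2$ is bounded below. This gives the second assertion. ◊

The following lemma is a non-sharp Gaussian analogue of the inequality of Borwein and Erdélyi (1996) for exponential sums.

**Lemma 3.3** *If $u$ is a nonnegative combination of at most $p$ normal densities with standard deviations at least $s$, then*

$$s^2u''(x)^2\le\frac Cs\int_{x-2s}^{x+2s}u'^2,$$

*where $C$ depends only on $p$.*

**Proof.** Take $x=0$ and $s=1$, so that $u=\sum c_je^{\lambda_jx-b_jx^2}$ with $c_j\ge0$ and $0\le b_j\le1/2$. It suffices to bound $u''(0)$ along any sequence for which $F=u-u(0)$ satisfies $|F|\le1$ on $[-2,2]$. Along a subsequence, each $|\lambda_j|$ is bounded or tends to infinity. Write $F=F_0+F_1$, where $F_1\ge0$ collects the terms of the second kind.

Number the terms of $F_0$, including the constant. Successive application of the operators $(d/dx-\lambda_j+2b_jx)^{2^{j-1}}$, $j=1,2,\dots$, annihilates $F_0$. Thus $F_0$ solves a monic linear differential equation belonging to a compact family. By compactness and uniqueness of solutions,

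$$\|F_0\|_{C^2[-2,2]}\le C\sup_{[-1,1]}|F_0|.$$

Let $m=\max\{F_1(-2),F_1(2)\}$. On $[-1,1]$, both $F_1$ and $F_1''$ are $o(m)$. Hence $\|F_0\|_{C^2[-2,2]}\le C(1+o(m))$, and so $m\le1+C(1+o(m))$. It follows that $m$ is bounded, and then so is $F''(0)$. ◊

The next two lemmas describe the fit with one component missing.

**Lemma 3.4** *Let $p=p_0=2$, and let $h^*$ be the normal density with the mean and variance of $h_0$. Then (T) holds, and $|\log(h_0/h^*)(x)|\ge c_0|x|$ for some $c_0>0$ and all large $|x|$.*

**Proof.** The only one-component solution of the population equations is $h^*$. Since $h_0-h^*$ is orthogonal to $1,x,x^2$, the analytic function $\ell=\log(h_0/h^*)$ changes sign at least three times.

Suppose that $\ell$ has a multiple zero $x_0$. Adding a suitable small constant if the order is even, or a suitable small multiple of $x-x_0$ if it is odd, creates two more sign changes. We obtain a linear combination of three normal densities with five sign changes, and a further perturbation makes the three variances distinct. But a nonzero combination of $m$ normal densities with distinct variances has at most $2(m-1)$ zeros (Kalai, Moitra and Valiant, 2010). This proves (T).

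At either end of the line one component of $h_0$ dominates, so $\ell$ is a polynomial plus $o(1)$. If the polynomial were constant, that component would equal $h^*$. By the moment equations the other would too, contradicting $p_0=2$. ◊

Let $b_\vartheta$ denote a mixture of $p-1$ normal densities, and $L_n^-(\vartheta)$ its penalized log-likelihood.

**Lemma 3.5** *Let $2\le p\le p_0$. There is a compact parameter set $U$ with the following property. Let $\hat\vartheta$ maximize $L_n^-$ on $U$, and put*

$$V_n=\{\vartheta\in U:L_n^-(\vartheta)\ge L_n^-(\hat\vartheta)-\log^2n\}.$$

*Then $V_n$ lies w.h.p. in the interior of $U$, and $\sup_{V_n}\|b_\vartheta-b_{\hat\vartheta}\|_\infty\to0$ in probability.*

**Proof.** Take a maximizing sequence for $P\log b_\vartheta$. Along a subsequence, each weighted component converges almost everywhere to a multiple, possibly zero, of a normal density. Since $(\log^+b_\vartheta)^2\le b_\vartheta$, the positive parts of the logarithms are uniformly integrable. By Fatou's lemma, the limit $b$ satisfies $P\log b\ge\sup_\vartheta P\log b_\vartheta$. Thus $b$ has mass one. It also has $p-1$ distinct components, for otherwise we could increase $P\log b$ by adding a light, narrow component where $h_0>b$. The set $\Theta$ of maximizers is therefore nonempty and compact. Let $U$ be a compact neighborhood of it.

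The smooth process $n^{-1/2}Z_n(\log b_\vartheta)$ converges in law in $C(U)$ to a Gaussian process $\mathbb G$. In an almost sure representation, every limit point of $V_n$ belongs to $\Theta$ and maximizes $\mathbb G$ on $\Theta$. A continuous Gaussian process on a compact metric space, all of whose increments between distinct points have positive variance, almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). We apply this to the set of densities $\{b_\vartheta:\vartheta\in\Theta\}$. All limit points then define the same density, and both claims follow. ◊

The last lemma describes the local patterns of data that create a maximum. Put $\phi_{m,t}=f(\cdot;m,e^t)$. Given a function $y$ and numbers $r,k$, define

$$\Phi(A,m,t)=Ar+A\int y\,\phi_{m,t}-\tfrac12A^2\|\phi_{m,t}\|^2+kt.$$

**Lemma 3.6** *The function $\Phi$ has a strict local maximum at $(1,0,0)$ in each of the following cases:*

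(i) *$y=\phi$ and $r=k=0$;*

(ii) *$y=\beta(1-w^2)\phi$, $r=(1-\beta/2)\|\phi\|^2$ and $k=(\frac12-d)\|\phi\|^2$, where $0<d<\frac12$ and $\beta=\frac43(1-d)$.*

*In case (ii), $\|y\|^2/(2k)\to4/3$ as $d\to0$.*

**Proof.** In case (i), $2\Phi=\|\phi\|^2-\|\phi-A\phi_{m,t}\|^2$. In case (ii), with $v=1+e^{2t}$,

$$\frac{\Phi}{\|\phi\|^2}=A\left\{1-\frac\beta2+\frac{\sqrt2\,\beta}{v^{3/2}}\Big(1-\frac{m^2}v\Big)e^{-m^2/2v}\right\}-\frac{A^2e^{-t}}2+\Big(\frac12-d\Big)t.$$

The gradient vanishes at $(1,0,0)$. The second derivatives in $AA$, $At$, $tt$ and $mm$ are $-1$, $d$, $-d/2$ and $d-1$, and the others vanish. The Hessian is negative definite because $d/2>d^2$. Finally, $\|y\|^2=\frac34\beta^2\|\phi\|^2$. ◊

## 4 Main results

We first show that a weak penalty leaves many spurious maxima. As in the law of Erdős and Rényi (1970), the relevant windows hold a multiple of $\log n$ observations.

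**Theorem 4.1** *Let $2\le p\le p_0$, $c<3/4$ and $\delta>0$. Then w.h.p. $L_n$ has at least $n^{1-4c/3-\delta}$ local maxima, each having a component with bounded mean whose weight and standard deviation are of exact order $(\log n)/n$.*

**Proof.** We may assume that $4c/3+\delta<1$. Choose $(y,r,k)$ from Lemma 3.6, using (i) if $c=0$ and (ii) otherwise, and $\lambda>0$, so that

$$\lambda k=c,\qquad\tfrac12\lambda\|y\|^2<4c/3+\delta.$$

Let $\mathcal B$ be a small closed ball about $(1,0,0)$ such that $\Phi$ is strictly larger at the center than on the boundary. We shall take $\varepsilon>0$ small and then an integer $R$ large. Put $N=\lambda\varepsilon^{-2}\log n$.

*Step 1: many windows show the pattern.* For $x$ in a bounded interval, put $s=N/(nh_0(x))$ and use the coordinate $w=(\,\cdot-x)/s$. Divide the window $|w|\le R$ into intervals $J$ of $w$-length $1/R$. Call the window *good* if each $J$ contains exactly $\lfloor N\int_J(1+\varepsilon y)\,dw\rfloor$ observations.

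These counts and their expectations are $O(\log n)$. For one window, or for two disjoint windows, the multinomial probability is therefore $1+o(1)$ times the product of the corresponding Poisson probabilities, uniformly. By Stirling's formula and Jensen's inequality, a window is good with probability at least

$$\exp\left[-N\int\{(1+\varepsilon y)\log(1+\varepsilon y)-\varepsilon y\}\,dw-o(N)\right]=n^{-\lambda\|y\|^2/2+O(\varepsilon)+o(1)}.$$

A fixed interval holds of order $n/\log n$ disjoint windows. The number of good ones has variance at most its mean plus $o(1)$ times its squared mean. For small $\varepsilon$, this number thus exceeds $n^{1-4c/3-\delta}$ w.h.p.

*Step 2: choice of the interval.* Let $U$ be as in Lemma 3.5. Each ratio $h_0/b_\vartheta$, $\vartheta\in U$, takes values on both sides of $1$. By compactness there is a bounded interval on which each ratio takes the value $1+\varepsilon r$, for all small $\varepsilon$. Divide it into finitely many pieces on which all the ratios oscillate by at most $\varepsilon^2$. Step 1 applies to every piece. By Lemma 3.5, w.h.p. one of the pieces satisfies

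$$|h_0(x)/b_\vartheta(x)-1-\varepsilon r|\le2\varepsilon^2\quad\text{for all its points }x\text{ and all }\vartheta\in V_n.\tag{4}$$

*Step 3: each good window in this piece carries a maximum.* Mix $b_\vartheta$ with a component of mean $x+sm$, standard deviation $se^t$ and weight $\pi_p$, where $\pi_p/(1-\pi_p)=\varepsilon AN/n$. Then $(\vartheta,A,m,t)$ are local coordinates for $\gamma$, and $L_n(\gamma)=L_n^-(\vartheta)+\log g(s)+G$ with

$$G=\sum_i\log\left\{1+\varepsilon A\phi_{m,t}(w_i)\frac{h_0(x)}{b_\vartheta(X_i)}\right\}-n\log\Big(1+\frac{\varepsilon AN}n\Big)+\int_0^t\kappa(se^v)\,dv.\tag{5}$$

On $U\times\mathcal B$ the summands are at most $Ce^{-w_i^2/8}$. By Lemma 3.1, every interval of length $s$ contains at most $CN$ observations, with $C$ independent of $R$. The last term of (5) is $(ct+o(1))\log n=N\varepsilon^2kt+o(N)$. Hence $G=O(\log n)$, and in a good window

$$\frac GN=\int\log\left\{1+\varepsilon A\phi_{m,t}\frac{h_0(x)}{b_\vartheta(x)}\right\}(1+\varepsilon y)\,dw-\varepsilon A+\varepsilon^2kt,$$

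up to an error which is uniformly below $\varepsilon^3$ when $R$, and then $n$, is large. Under (4), expanding the logarithm gives $G/(N\varepsilon^2)=\Phi+O(\varepsilon)$.

Now maximize $L_n$ over $U\times\mathcal B$. Since $G=O(\log n)$, the maximizing $\vartheta$ belongs to $V_n$. It is therefore interior to $U$, and (4) applies to it. For small $\varepsilon$, the maximizing $(A,m,t)$ is then interior to $\mathcal B$. This is a local maximum of $L_n$. The mean of its narrow component lies in the window, so different windows give different maxima. ◊

We turn to the opposite direction. Put

$$I_0=\int h_0'^2/h_0,\qquad s_n=\sqrt{\frac{\log n}{nI_0}},\qquad r_n=n^{-1/3}\log n.$$

The next proof differentiates $L_n$ along the heat flow, which adds the same amount to several variances. The resulting statistic $\sum_ih''/h$ is treated by integration by parts, as in score matching (Hyvärinen, 2005). It controls a roughness functional of the kind used by Good and Gaskins (1971).

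**Theorem 4.2** *There is a constant $C_p$, depending only on $p$, with the following properties. Call a root admissible if each of its standard deviations satisfies $\sigma_j>r_n$ or $\kappa(\sigma_j)>C_p\log n$. Let $M>0$.*

(a) *W.h.p. every admissible root satisfies $\min_j\sigma_j>s_n$ and $\int_{-M}^M(h'/h)^2h_0\le C_pI_0$.*

(b) *Under (T) there is $\eta>0$ such that, w.h.p., in every admissible root $|\mu_j|\le M$ implies $\sigma_j\ge\eta$.*

*If $c>3C_p$, all roots are admissible for large $n$.*

**Proof.** The last assertion holds because $\kappa$ is nonincreasing and $\kappa(r_n)/\log n\to c/3$. Below, $C'$ denotes constants depending only on $p$, and $C_p$ is chosen to exceed each of them by at least one.

(a) Let $\sigma=\min_j\sigma_j$, $s=\min(\sigma,s_n)$, and

$$q=sh'/h,\qquad Y=s^2h''/h=sq'+q^2.$$

We have $h'/h=-\sum\tau_jz_j/\sigma_j$ and $h''/h=\sum\tau_j(z_j^2-1)/\sigma_j^2$. Jensen's inequality gives $Y\ge q^2-1$, that is, $sq'\ge-1$. By (2) and condition 2),

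$$\sum_iY(X_i)\le-s^2\kappa(\sigma)/\sigma^2+pBs^2.\tag{6}$$

To truncate $Y$, let $d(x)$ be the distance from $x$ to $\{|q|\ge11\}$, divided by $s$. Put

$$W=\{d\le3\},\qquad E=\{d\le1,\ |q|\ge10\},\qquad Q=P(W)+\int_{W^c}q^2h_0.$$

Because $sq'\ge-1$, every point with $|q|\ge11$ is an endpoint of an interval of length $s$ contained in $E$. For large $n$, $h_0$ varies by at most a factor $2$ within distance $4s$ of any point of $[-\log n,\log n]$, and the mass outside that interval is below $n^{-2}$. Fubini's theorem gives

$$P(W)\le16P(E)+n^{-2}.\tag{7}$$

If $d(x)\ge2$, then $|q|\le11$ on $[x-2s,x+2s]$, so $h$ varies there by a bounded factor. Lemma 3.3 gives $Y(x)^2\le C's^{-1}\int_{x-2s}^{x+2s}q^2$. In particular $Y(x)\le Y_0$ for some $Y_0\ge100$ depending only on $p$. For $\bar Y=\min(Y,Y_0)$, another application of Fubini's theorem yields

$$P\bar Y^2\le C'(Q+n^{-2}).$$

For the mean, let $\chi=\min\{1,(d-2)_+\}$ and $\varphi=\chi\sqrt{h_0}$. This is a Lipschitz function, and it has compact support because $|q|\to\infty$ at infinity. Integration by parts gives

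$$\int Y\varphi^2=\int(q^2\varphi^2-2sq\varphi\varphi')\ge\tfrac12\int q^2\varphi^2-2s^2\int\varphi'^2\ge\tfrac12\int_{W^c}q^2h_0-4P(W)-s^2I_0.$$

Moreover $\bar Y=Y$ where $\chi>0$, and $\int(1-\chi^2)\bar Yh_0\ge100P(E)-P(W)$. With (7), we obtain

$$P\bar Y\ge\tfrac12Q-s^2I_0-6n^{-2}.$$

Lemma 3.1 now gives $\sum_iY(X_i)\ge\sum_i\bar Y(X_i)\ge\frac14nQ-C'\log n$. By (6),

$$\tfrac14nQ+s^2\kappa(\sigma)/\sigma^2\le C'\log n.$$

For an admissible root this excludes $s=\sigma$. Thus $s=s_n$ and $Q\le C'I_0s^2$. If $W$ met $[-M,M]$, then $P(W)$ would be at least a constant times $s$, which is impossible for large $n$. Hence $\int_{-M}^M(h'/h)^2h_0\le Q/s^2\le C'I_0$.

(b) We argue deterministically on the events of Lemma 3.1. If the claim fails, there is a sequence of such samples, with $n\to\infty$, and of admissible roots in which some component has $\sigma_j\to0$ and $\mu_j\to x_0\in[-M,M]$. Pass to a subsequence along which all parameters converge in the extended real line.

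*Step 1: the limiting fit.* By (2),

$$v_j:=\frac1n\sum_i\tau_j(X_i)(X_i-\mu_j)^2=\sigma_j^2\Big(\pi_j-\frac{\kappa(\sigma_j)}n\Big),\qquad\pi_j\mu_j^2+v_j\le\frac1n\sum_iX_i^2.$$

Thus $\pi_j\to0$ if $|\mu_j|\to\infty$ or $\sigma_j\to\infty$. If $\sigma_j\to0$, then $v_j\to0$, and $\pi_j\to0$ by Chebyshev's inequality, because short intervals hold a small fraction of the sample. Consequently $h$ converges, outside a finite set, to a mixture $h^*$ of fewer than $p$ components. Lemma 3.1 applied to $\tau_jx^k1_{|x|\le\log n}$, $k=0,1,2$, together with dominated convergence, shows that $h^*$ solves its population equations.

Let $u$ be the sum of the terms $\pi_jf_j$ with $\mu_j\to x_0$ and $\sigma_j\to0$. Let $\sigma$ and $S$ be the smallest and largest of their standard deviations, and put

$$b=h-u,\qquad A=\|u\|_\infty,\qquad D=\|u'\|^2.$$

On a small interval $J$ about $x_0$, we have $b\to h^*$ in $C^2$. By (a), applied with $M+1$, the functions $\log h$ are equicontinuous on $J$, so $A\to0$. After shrinking $J$, we may assume that $\omega\le h_0/h^2\le2\omega$ on $J$ for a constant $\omega>0$. From $\int u\le CAS$ and $A^2\le\|u\|\,\|u'\|$ we get

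$$A^2\le CSD.\tag{8}$$

Outside $J$, the function $u$ and its first two derivatives are $O(AS^k)$ for every $k$, uniformly and in $L^1$.

*Step 2: the height of $u$ is $o(S)$.* Let $Y=\sigma^21_Ju''/h$, so that $|Y|\le CA\to0$. Since $u''\ge0$ outside $J$, (2) gives $\sum_iY(X_i)\le-\kappa(\sigma)+1$. Write $h_0/h=h_0/b-h_0u/(bh)$. Integrating by parts twice in the first term and once in the second,

$$\sigma^{-2}PY=\int_J\frac{h_0}{h^2}u'^2+O\Big(AS+\int u|u'|\Big)\ge\tfrac12\omega D-CS^3.$$

Here we used (8) in the forms $AS\le CS^{3/2}D^{1/2}$ and $\int u|u'|\le CSD$. Integrating Lemma 3.3 gives $PY^2\le C'\omega\sigma^2D$. By Lemma 3.1,

$$\tfrac14n\omega\sigma^2D+\kappa(\sigma)\le Cn\sigma^2S^3+C'\log n.$$

If $\sigma>r_n$, this gives $D=o(S)$. Otherwise admissibility gives $D\le CS^3$ and $\log n\le CnS^5$. In both cases

$$A=o(S),\qquad\log n=o(nS^3).\tag{9}$$

*Step 3: tangency.* Let $j$ index a term of $u$ with $\sigma_j=S$. By (2), $\sum_if_j/h=n$ and $\sum_iz_jf_j/h=0$. Both functions have supremum and second moment $O(1/S)$. Lemma 3.1 and (9) give

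$$\int_Jf_j\,\frac{h_0}b=1+o(S),\qquad\int_Jz_jf_j\,\frac{h_0}b=o(S).$$

The left sides are $(h_0/b)(\mu_j)+O(S^2)$ and $S(h_0/b)'(\mu_j)+O(S^2)$. Hence $x_0$ is a multiple zero of $h_0-h^*$, contrary to (T). ◊

For two components the constant of Theorem 4.1 is exact, and no restriction on the means is needed.

**Theorem 4.3** *Let $p=p_0=2$ and $c>3/4$. There is $\eta>0$ such that w.h.p. every root satisfies $\min(\sigma_1,\sigma_2)\ge\eta$.*

**Proof.** Consider a root with $\sigma_1<\eta$, where $\eta$ is so small that $\kappa(\eta)\ge1$. Put $b=\pi_2f_2$, and let $h^*$ be as in Lemma 3.4.

*Step 1: the second component.* By (2) and Chebyshev's inequality,

$$\kappa(\sigma_1)\le n\pi_1,\qquad\sum_i\tau_1z_1^2\le n\pi_1,\qquad\tfrac34n\pi_1\le\sum_{i:\,|z_1|\le2}\tau_1.\tag{10}$$

Thus $|\mu_1|\le\log n+1$. Lemma 3.1 gives $\pi_1\le C\{P(|z_1|\le2)+n^{-1}\log n\}$, and so $\pi_1(1+\mu_1^4)\le C\eta+o(1)$.

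Subtract the contribution of the first component from the sample moments. We find that $\mu_2$ and $\sigma_2^2\{1-\kappa(\sigma_2)/(n\pi_2)\}$ differ from the mean and variance of $h_0$ by $O(\pi_1(1+\mu_1^2)+n^{-1/3})$. By conditions 1) and 2), $\sigma_2$ is then bounded away from zero and infinity, and $\sigma_2^2$ obeys the same estimate. For small $\eta$ and large $n$, therefore,

$$|\log(b/h^*)|\le1\quad\text{on }[\mu_1-1,\mu_1+1].\tag{11}$$

*Step 2: w.h.p. there is no root with $\sigma_1\le r_n$.* Fix $3/4<c_2<c_1<c$ and $\theta\in(1/c_2,4/3)$. The ratio $\pi_1f_1/b$ is exactly of the form $ae^{-w^2/2}$, where

$$w=\frac{x-\nu}s,\qquad\frac1{s^2}=\frac1{\sigma_1^2}-\frac1{\sigma_2^2},\qquad\nu=\mu_1+\frac{s^2(\mu_1-\mu_2)}{\sigma_2^2}.$$

Hence $\tau_1=t_a(w)$, and (2) gives

$$\sum_i\psi_a(w_i)\ge\frac{\sigma_1^2}{s^2}\kappa(\sigma_1)-Cn\pi_1s^2\log^2n.$$

Replace $a$ by $\min(a,17)$, and put $N=nsh_0(\nu)$ and $T=Na^2$. Since $\tau_1\le a$, (10) and Lemma 3.1 give $a\ge1/n$ and $n\pi_1\le Ca(N+\log n)$. Also $aN=\sqrt{TN}$ and $Ns^4\log^4n\to0$. It follows that

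$$\sum_i\Psi_a(w_i)\ge c_1\log(1/s)-o(1+T).\tag{12}$$

For each normal component of $h_0$, and hence for $h_0$ itself, the average of the values at $\nu\pm sw$ equals the value at $\nu$ times $1+O(e^{|w|}s^2\log^2n)$. Every even function $F$ with $|F(w)|\le Cae^{-w^2/4}$ therefore satisfies

$$nPF(w)=N\int F+o(1+T).\tag{13}$$

For a small $\varepsilon>0$, round $s$, $\nu$ and $a$ downward, in this order, to the grid

$$s\in(1+\varepsilon)^{\mathbb Z},\qquad\nu\in\varepsilon s\mathbb Z,\qquad a\in\{17(1+\varepsilon)^{-k}:k=0,1,\dots\}.$$

This changes $\Psi_a(w)$, as a function of $x$, by at most $C\varepsilon ae^{-w^2/4}$. By Lemma 3.1, the centered sum in (12) changes by at most $C\varepsilon(T+\log n)$. For $a<17$, the identity $(wt_a)'=\psi_a+w^2t_a^2$ gives $\int\Psi_a=-\int w^2t_a^2$, while the value $a=17$ is not moved by rounding. By (13), the mean changes by at most $C\varepsilon T+o(1+T)$. Since $\log n\le4\log(1/s)$, for small $\varepsilon$ the grid point satisfies

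$$\sum_i\Psi_a(w_i)\ge c_2\log(1/s)-\tfrac{\delta_\theta}{2\theta}T.\tag{14}$$

At a fixed grid point, (13) and Lemma 3.2 give

$$\mathrm E\exp\Big\{\theta\sum_i\Psi_a(w_i)\Big\}\le\exp\{nP(e^{\theta\Psi_a(w)}-1)\}\le\exp\{-\delta_\theta T+o(1+T)\}.$$

So (14) has probability at most $2s^{\theta c_2}$. Only grid points with $s\le2r_n$, $|\nu|\le2\log n$ and $a\ge1/(2n)$ occur, and there are $O(s^{-1}\log^2n)$ of them at each scale. The total probability is $O(r_n^{\theta c_2-1}\log^2n)$, which tends to zero.

*Step 3: for large $M$ and small $\eta$, w.h.p. there is no root with $\sigma_1<\eta$ and $|\mu_1|>M$.* We treat the right tail. Choose $s$ dyadic with $s/2<\sigma_1\le s$, and $x\in s\mathbb Z$ with $|x-\mu_1|\le s$. With $R=e^{16}$, put

$$I=[x-3s,x+3s],\qquad I'=[x-3s-6Rs,\ x-3s).$$

Let $K=K(I)$ and $K'=K(I')$, with expectations $N$ and $N'$. By (10), for small $\eta$,

$$K\ge\tfrac34n\pi_1\ge k:=\tfrac34\kappa(s)\ge\tfrac12\log(1/s).$$

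Put $\Lambda=\min(e^{c_0x/4},N'/N)$, which does not depend on $n$. For large $M$ we have $\Lambda\ge R$, because $h_0$ is eventually decreasing. For fixed $s$, $\Lambda\to\infty$ as $x\to\infty$.

For small $\eta$, the oscillation of $\log h_0$ on $I\cup I'$ is at most $c_0x/4$. By (11) and Lemma 3.4, for large $M$ the function $nsb/N$ is either at least $e^{c_0x/2}$ throughout $I\cup I'$, or at most $e^{-c_0x/2}$ throughout. There are three cases.

- If it is large, use $\tau_1\le\pi_1/(sb)$ in (10). This gives $K\ge\frac34ns\inf_Ib\ge\Lambda N$.
- If it is small and $\tau_1\ge1/2$ on $I'$, then $2K'\le n\pi_1$ by (10), since $|z_1|\ge2$ on $I'$. Hence $K'\le K$.
- If it is small and $\tau_1<1/2$ somewhere on $I'$, then $h\le C\sup_{I\cup I'}b$ on $I$, because $f_1$ is of exact order $1/s$ on $I\cup I'$. The equation $\sum_if_1/h=n$ gives $K\le Cns\sup_{I\cup I'}b\le N/\Lambda$.

We have $\mathrm E\,t^Kt'^{K'}\le\exp\{(t-1)N+(t'-1)N'\}$. Apply Markov's inequality with $(t,t')$ equal to $(e\sqrt\Lambda,1)$, $(e\sqrt\Lambda,1/e)$ and $(1/e,1)$ respectively, using $N\ge\Lambda k$ in the third case. Each of the three events, intersected with $\{K\ge k\}$, has probability at most $e^{-N/4}\Lambda^{-k/2}$. Their union also has probability at most $\mathrm P(K\ge1)\le N$. The geometric mean of the two bounds on the union is at most

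$$2N^{1/2}e^{-N/8}\Lambda^{-k/4}.$$

For large $M$, $\log N$ decreases by at least $s$ from one grid point to the next. Thus $\sum_xN^{1/2}e^{-N/8}\le C/s$. As $\Lambda^{-k/4}\le s^2$, the scale $s$ contributes at most $Cs$, uniformly in $n$. For fixed $s$ its contribution tends to zero, because $N\to\infty$ for bounded $x$ and $\Lambda\to\infty$ as $x\to\infty$. Dominated convergence over the dyadic scales completes the step.

By Step 2, w.h.p. all roots are admissible. By Lemma 3.4, Theorem 4.2(b) then covers the components with $|\mu_j|\le M$, after a further decrease of $\eta$. Step 3 covers the others. ◊

## 5 Remark on generalization

The method also applies to penalties that fade with the sample size. The univariate form of the penalty of Chen and Tan (2009) is

$$\log g_n(\sigma)=-a_n\left(\hat v/\sigma^2+\log\sigma^2\right),\qquad0\le a_n\le1,\tag{15}$$

where $\hat v$ is the sample variance.

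**Theorem 5.1** *Let $p=p_0=2$, with the penalty (15).*

(a) *If $a_n\ge n^{-2/3}\log^4n$, then for every $M$ there is $\eta>0$ such that, w.h.p., in every root $|\mu_j|\le M$ implies $\sigma_j\ge\eta$.*

(b) *If $a_n=o(n^{-2/3})$, then for some $M$ the number of local maxima having a component with $|\mu_j|\le M$ and $\sigma_j\le n^{-1/3}$ tends to infinity in probability.*

**Proof.** (a) Here $\kappa_n(\sigma)=2a_n(\hat v/\sigma^2-1)$. The events in the proof of Theorem 4.2 do not involve the penalty. That proof uses only monotonicity, condition 2) with a fixed $B$, and boundedness of $\kappa_n(\sigma)$ for each fixed $\sigma$, all of which hold. Since $\kappa_n(r_n)/\log n\to\infty$, every root is admissible, and Lemma 3.4 supplies (T).

(b) Let $x$ be a zero of $h_0-h^*$, and choose $s$ with $\max(a_n^{1/2},n^{-1/2})\ll s\ll n^{-1/3}$. Use (5) with $N=nsh_0(x)$ and $\varepsilon=N^{-1/2}$. Let $\vartheta$ range over the ball $U_n$ of radius $n^{-1/2}\log n$ about the parameter of $h^*$, and let $(A,m,t)$ range over a compact set with $A>0$.

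Expand the logarithms in (5) to second order. The mean of the linear term cancels the second term of (5), up to $O(\sqrt N(s+n^{-1/2}\log n))=o(1)$. The penalty term is $O(a_n/s^2)=o(1)$. By Lemma 3.1, we may replace $h_0(x)/b_\vartheta$ by $1$ in the centered linear term, and the quadratic term by its mean, while the cubic remainder is $O(\varepsilon)$. Uniformly, then,

$$G=A\varepsilon Z_n\{\phi_{m,t}(w)\}-\tfrac12A^2\|\phi_{m,t}\|^2+o_P(1).$$

The process $\varepsilon Z_n\{\phi_{m,t}(w)\}$ converges in law, locally uniformly, to $\int\phi_{m,t}\,d\mathcal W$, where $\mathcal W$ is a two-sided Brownian motion. Indeed, Lindeberg's theorem gives the finite-dimensional limits. Tightness follows from Sobolev's inequality, since the derivatives in $(m,t)$ have bounded second moments.

Take $\Phi$ from Lemma 3.6(i), and a ball $\mathcal B$ as in the proof of Theorem 4.1. By the Cameron–Martin theorem, the limit of $G$ is arbitrarily close to $\Phi$ on $\mathcal B$ with positive probability. It is then strictly larger at the center than on the boundary. By ergodicity of white noise, this strict inequality holds almost surely for infinitely many disjoint translates of $\mathcal B$ in the direction of $m$. It is an open condition. Hence any prescribed number of translates satisfy it for $G$, uniformly in $\vartheta$, with limiting probability arbitrarily close to one.

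Finally, $L_n^-$ is lower on the boundary of $U_n$ than at its center by an amount of order $\log^2n$, whereas $G=O_P(1)$. Each such translate therefore yields an interior maximum. ◊

## 6 Examples

**Example 1.** The log-normal penalty $g(\sigma)=\exp\{-\log^2\sigma/(2v)\}$ has index $1/v$. It satisfies conditions 1)–4) of Ciuperca *et al.* (2003) for every $v>0$. For $p=p_0=2$, all roots are w.h.p. bounded away from zero variance if $v<4/3$, and polynomially many spurious maxima survive if $v>4/3$. Vanishing faster than every power is therefore not enough.

**Example 2.** The inverted gamma penalty $g(\sigma)\propto\sigma^{-2\beta}e^{-\alpha/\sigma^2}$ has $\kappa(\sigma)=2\alpha/\sigma^2-2\beta$ and infinite index. The equations (2) directly give only $\sigma_j^2\ge2\alpha/(n+2\beta)$. For $p=p_0=2$, Theorem 4.3 replaces this w.h.p. by a positive constant. This covers both models simulated by Ciuperca *et al.* (2003).

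**Example 3.** The unpenalized likelihood, and any gamma penalty $\sigma^ae^{-b\sigma}$ with $a,b>0$, have index zero. For $2\le p\le p_0$, they have at least $n^{1-o(1)}$ spurious maxima w.h.p.

**Example 4.** Chen and Tan (2009) compare the weights $a_n=n^{-1}$ and $a_n=n^{-1/2}$, which give the same first-order asymptotics for the global maximizer. For two univariate components, these weights fall on opposite sides of the threshold in Theorem 5.1.

## 7 Concluding remarks

Bounding the likelihood and removing its spurious maxima require penalties of different strength. For a correctly specified two-component mixture, the boundary for the second task is $\exp(-\frac38\log^2\sigma)$, whatever the true parameters. Above it, w.h.p. one lower bound on the variances holds at every fixed point of the EM algorithm with positive weights, however the starting values are chosen. This does not imply that every such fixed point is near the true parameter.

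We have not settled the boundary case $c=3/4$. For $p\ge3$, our sufficient index is $3C_p$ rather than $3/4$, and the constant lower bound on the variances requires (T) and bounded means. Whether $3/4$ remains the exact threshold when several components can collapse together is left open.

## References

Améndola C., Drton M. and Sturmfels B. (2016). Maximum likelihood estimates for Gaussian mixtures are transcendental. In *Mathematical Aspects of Computer and Information Sciences*, Springer. arXiv:1508.06958.

Borwein P. and Erdélyi T. (1996). A sharp Bernstein-type inequality for exponential sums. *J. Reine Angew. Math.*, **476**, 127–141.

Chen J. (2017). Consistency of the MLE under mixture models. *Statist. Sci.*, **32**, 47–63.

Chen J. and Tan X. (2009). Inference for multivariate normal mixtures. *J. Multivariate Anal.*, **100**, 1367–1383.

Chen J., Tan X. and Zhang R. (2008). Inference for normal mixtures in mean and variance. *Statist. Sinica*, **18**, 443–465.

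Ciuperca G., Ridolfi A. and Idier J. (2003). Penalized maximum likelihood estimator for normal mixtures. *Scand. J. Statist.*, **30**, 45–59.

Day N. E. (1969). Estimating the components of a mixture of normal distributions. *Biometrika*, **56**, 463–474.

Erdős P. and Rényi A. (1970). On a new law of large numbers. *J. Analyse Math.*, **23**, 103–111.

García-Escudero L. A., Gordaliza A., Matrán C. and Mayo-Iscar A. (2015). Avoiding spurious local maximizers in mixture modeling. *Stat. Comput.*, **25**, 619–633.

Giné E. and Guillou A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, **38**, 907–921.

Good I. J. and Gaskins R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika*, **58**, 255–277.

Hyvärinen A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.*, **6**, 695–709.

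Kalai A. T., Moitra A. and Valiant G. (2010). Efficiently learning mixtures of two Gaussians. In *Proc. 42nd ACM Symposium on Theory of Computing*, 553–562.

Kim J. and Pollard D. (1990). Cube root asymptotics. *Ann. Statist.*, **18**, 191–219.

Laskowski M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, **45**, 377–384.

Reeds J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Ann. Statist.*, **13**, 775–784.

Seo B. and Kim D. (2012). Root selection in normal mixture models. *Comput. Statist. Data Anal.*, **56**, 2454–2470.

Tanaka K. (2009). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. *Scand. J. Statist.*, **36**, 171–184.

Wilkie A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, **9**, 1051–1094.
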